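# How many components does a normalized generalized gamma mixture need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the random density of a normalized generalized gamma mixture can be approximated by a finite mixture. The model is that of Argiento, Guglielmi and Pievatolo: gamma kernels mixed over shape and rate, with a product of two gamma laws as mean measure. The index $\sigma$ is in $(0,1)$. Truncation of the mixing process needs order $\varepsilon^{-\sigma/(1-\sigma)}$ components to reach accuracy $\varepsilon$. We prove that, almost surely as $\varepsilon\to0$, the least possible number lies between $(\Lambda/3-o(1))\log^2(1/\varepsilon)$ and $(\Lambda+o(1))\log^2(1/\varepsilon)$, with $\Lambda$ explicit. The constant $\Lambda$ is exact for the dimension of a non-random approximating linear space. If the model and its approximations share a known shape, we also find the exact constant for the number of components. The results hold for densities in $L^1$ and for distribution functions in the uniform metric, both a priori and given any fixed sample. The upper bounds are existence results, not sampling algorithms.

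**Keywords:** Bayesian nonparametrics, finite dimensional approximation, Gabor frames, gamma mixtures, normalized completely random measures.

**AMS 2020 Mathematics Subject Classification:** 62G07, 60G57, 41A46.

## 1 Introduction

This paper studies finite dimensional approximations of nonparametric mixture densities on the positive reals. Argiento, Guglielmi and Pievatolo (2010), henceforth AGP, model a density as a gamma mixture $g_P$, where $P$ is a normalized generalized gamma (NGG) process. For inference on functionals of $g_P$ they keep the $M$ largest atoms of $P$. They prove that the resulting densities converge in $L^1$ and that the distribution functions converge uniformly, with an error at most twice the discarded mass. Our question is how small the error could be if the $M$ components were chosen in the best possible way.

Much has been learned since about particular approximations of $P$. Argiento, Bianchini and Guglielmi (2016) discard the jumps below a threshold, and Arbel and Prünster (2017) select the truncation level by comparing moments. Campbell, Huggins, How and Broderick (2019) bound the errors of many series representations. Lee, Miscouridou and Caron (2023) show that, for a large class of series, the discarded mass has exact order $M^{1-1/\sigma}$, where $\sigma$ is the index of the process. Nguyen, Huggins, Masoero, Mackey and Broderick (2024) give lower bounds, on the marginal law of the data, for specific approximations built from independent weights. None of these results limits what an arbitrary finite mixture can achieve.

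For deterministic mixing measures, moment matching gives much faster rates; see Ghosal and van der Vaart (2001) for normal kernels and Bochkina and Rousseau (2017) for gamma kernels. The closest lower bounds known to us are those of Ma, Wu and Yang (2024), for normal location mixtures in the worst case over a class of mixing measures. Here we need a bound for almost every trajectory of $P$, against components whose shapes and rates are both unrestricted.

For $0<\sigma<1$ and the mean measure used by AGP, we show that the best error with $M$ components is $\exp(-\Theta(\sqrt M))$. This type of rate is familiar from rational approximation (Newman, 1964; Stahl, 2003). It comes from a sharper fact: at accuracy $\varepsilon$, the density $g_P$ has $(\Lambda+o(1))\log^2(1/\varepsilon)$ degrees of freedom, in the sense of Theorem 1. Each component carries three parameters, and this determines the leading constant for the number of components within a factor of three, for all values of the hyperparameters. We do not remove that factor in general. We obtain the exact constant when the shape is known and only the rate is mixed.

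Section 2 describes the model and gives the exact error of truncation. Section 3 identifies the dimension of the random density, and Section 4 treats the number of components. Proofs are collected in the Appendix.

## 2 Gamma mixtures using NGG processes

### 2.1 Definition of the model

Let $\theta=(a,b)\in\Theta=(0,\infty)^2$ and

$$k(v;\theta)=\frac{b^a}{\Gamma(a)}v^{a-1}e^{-bv},\qquad v>0 .$$

For a finite measure $Q$ on $\Theta$ write $g_Q=\int k(\cdot;\theta)Q(d\theta)$ and $Q(W)=\int W\,dQ$. Under the mean measure $P_0$, the variables $a$ and $b$ are independent and gamma distributed, with shape and rate $(\zeta_1,\gamma_1)$ and $(\zeta_2,\gamma_2)$ respectively.

Fix $0<\sigma<1$, $\kappa>0$ and $\omega\ge0$. Let $(J_j,\tau_j)$, with $J_1>J_2>\cdots$, be the points of a Poisson process with intensity

$$\kappa\,\rho(ds)P_0(d\theta),\qquad \rho(ds)=\frac{s^{-1-\sigma}e^{-\omega s}}{\Gamma(1-\sigma)}\,ds. \tag{1}$$

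Then $\mu=\sum_jJ_j\delta_{\tau_j}$ is a generalized gamma measure (Brix, 1999). With $T=\mu(\Theta)$, the NGG process is $P=\mu/T$. This model is assumed throughout, unless we say otherwise.

### 2.2 Finite dimensional approximations

We use the two metrics of AGP, given by the norms

$$\|g\|_1=\int_0^\infty|g(v)|\,dv,\qquad \|g\|_*=\sup_{v>0}\Big|\int_0^vg(s)\,ds\Big|\le\|g\|_1 .$$

Let $N(\varepsilon)$ be the least number of atoms of a probability $Q$ on $\Theta$ with $\|g_P-g_Q\|_1\le\varepsilon$. Define $N_*(\varepsilon)$ likewise with $\|\cdot\|_*$, so that $N_*\le N$. The measure $Q$ may depend on the whole trajectory of $P$.

The approximation of AGP is the truncated Ferguson and Klass (1972) series $P_M=\sum_{j\le M}J_j\delta_{\tau_j}/T_M$, where $T_M=\sum_{j\le M}J_j$. As a benchmark, we record that their error bound has the right order.

**Proposition 1.** *For either norm, almost surely,*

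$$\lim_{M\to\infty}M^{1/\sigma-1}\|g_P-g_{P_M}\|=\frac{\sigma}{1-\sigma}\Big(\frac{\kappa}{\sigma\Gamma(1-\sigma)}\Big)^{1/\sigma}\frac{\|g_P-g_{P_0}\|}{T}\in(0,\infty).$$

## 3 Dimension of the random density

Set

$$\varphi_0=\arccos\big(e^{-\gamma_1/\sigma}\big),\qquad \Lambda=\frac{\sigma}{\pi^2\zeta_1}+\frac{\sigma}{2\pi\zeta_2\varphi_0}. \tag{2}$$

A *polynomial family* with $d$ parameters and degree $m$ is a set $\{\sum_{|\alpha|\le m}s^\alpha g_\alpha:s\in\mathbb R^d\}$, where the $g_\alpha\in L^1(\mathbb R^+)$ are non-random. Linear spaces of dimension $d$ are families of degree one. Below, $L$ ranges over the positive integers.

**Theorem 1.** *Consider the model of Section 2.1.*

*(a) If $\Lambda'>\Lambda$, there are non-random linear spaces $\mathcal F_L\subset L^1(\mathbb R^+)$ of dimension at most $\Lambda'L^2$ such that, almost surely,*

$$\inf_{g\in\mathcal F_L}\|g_P-g\|_1\le e^{-L}\quad\text{for all large }L .$$

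*(b) If $\Lambda'<\Lambda$, and $\mathcal F_L$ are polynomial families with at most $\Lambda'L^2$ parameters and degree $e^{o(L)}$, then, almost surely,*

$$\inf_{g\in\mathcal F_L}\|g_P-g\|_*\ge e^{-L}\quad\text{for all large }L .$$

**Remark 1.** The two terms in (2) come from the two ends of the half-line. The first is due to atoms with small shape, which govern $g_P$ near zero. The second is due to atoms with small rate, which govern the right tail. The angle $\varphi_0$ appears because rotating $v$ by an angle $\varphi$ in the complex plane inflates a kernel by $(\cos\varphi)^{-a}$, while the jumps at shapes near $a$ have size about $e^{-\gamma_1a/\sigma}$. The constant does not involve $\kappa$, $\omega$ or $\gamma_2$.

## 4 The number of components

**Theorem 2.** *In the model of Section 2.1, almost surely,*

$$\frac\Lambda3\le\liminf_{\varepsilon\to0}\frac{N_*(\varepsilon)}{\log^2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}\le\Lambda .$$

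Equivalently, in either metric the best error with $M$ components lies between $\exp\{-(1+o(1))\sqrt{3M/\Lambda}\}$ and $\exp\{-(1+o(1))\sqrt{M/\Lambda}\}$. The lower bound holds trajectory by trajectory. It therefore applies to every algorithm that returns a mixture of $M$ gamma densities, under every coupling of its output with $P$.

**Theorem 3.** *Fix a shape $a>0$. Let $P$ be an NGG process on the rate alone, with $0<\sigma<1$ and mean measure $gamma(\zeta_2,\gamma_2)$, and define $N$ and $N_*$ using mixtures with the same shape $a$. Then, almost surely,*

$$\lim_{\varepsilon\to0}\frac{N_*(\varepsilon)}{\log^2(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}=\frac{\sigma}{2\pi^2\zeta_2}.$$

**Corollary 1.** *For any fixed observations $v_1,\dots,v_n>0$, Proposition 1 and Theorems 1–3 hold almost surely under the posterior law of $P$, with the same constants.*

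**Remark 2.** For the Dirichlet process ($\sigma=0$, $\omega>0$) the ranked jumps satisfy $J_j=e^{-(1+o(1))j/\kappa}$. Truncation then gives $N(\varepsilon)\le(\kappa+o(1))\log(1/\varepsilon)$. By Proposition 1, a positive $\sigma$ makes truncation exponentially more expensive. By Theorem 2, the unavoidable increase is quadratic.

**Remark 3.** The upper bound in Theorem 2 is attained by reweighting a subset of the atoms $\tau_j$. The new weights depend on integrals with respect to $P$, so the construction compresses a trajectory rather than simulating one. All the results are asymptotic, and lower order terms may matter at moderate accuracy.

## Appendix

### A.1 Notation and tools

The letters $C,c$ denote positive constants. They may depend on the model and on the auxiliary parameters $r,h,\delta$, but not on $L$, $\theta$ or the index $\lambda$ below. We take $L$ large.

The change of variable $u=u(v)=-\log\log(1+1/v)$ maps $\mathbb R^+$ onto $\mathbb R$. Writing $y=e^{-u}$ and $x=\log v$, we have

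$$x=-y-\log(1-e^{-y}),\qquad \frac{dx}{du}=y(1+v)\in[1,1+y]. \tag{3}$$

Let $f_\theta$ and $f_Q$ be the densities $k(\cdot;\theta)$ and $g_Q$ transported to the variable $u$. For $\lambda=(\xi,t)\in\mathbb R^2$ put

$$\psi_\lambda(u)=e^{-(u-\xi)^2/2+itu},\qquad c_\lambda(g)=\int_0^\infty\psi_\lambda(u(v))g(v)\,dv,$$

and write $c_\lambda(\theta)=c_\lambda(k(\cdot;\theta))$. For real $g$, changing the sign of $t$ conjugates $c_\lambda(g)$. Finally let

$$E(\lambda)=\begin{cases}\zeta_2\xi/\sigma+\varphi_0|t|,&\xi\ge0,\\ \zeta_1|\xi|/\sigma+\pi|t|/2,&\xi<0.\end{cases}$$

The set $\{E\le L\}$ consists of two triangles, with total area $2\pi\Lambda L^2$.

We use four published results.

* **(F1)** The system $\{\psi_\lambda:\lambda\in h\mathbb Z^2\}$ is a frame for $L^2(\mathbb R)$ if $h^2<2\pi$, and a Riesz sequence if $h^2>2\pi$ (Lyubarskii, 1992; Seip and Wallstén, 1992).
* **(F2)** Given a probability and $n$ integrable real functions, some probability on the same space with at most $n+1$ atoms gives them the same integrals (Richter, 1957).
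* **(F3)** If $n\ge d\ge2$, then $n$ polynomials of degree at most $m$ on $\mathbb R^d$ have at most $(50mn/d)^d$ sign patterns in $\{-1,0,1\}^n$ (Matoušek, 2002, Theorem 6.2.1).
* **(F4)** Let $z_1,\dots,z_n$ be distinct reals. Any finite positive measure on a compact interval gives the functions $b\mapsto e^{-z_ib}$ the same integrals as some positive measure on that interval with at most $n/2+1$ atoms (Karlin and Studden, 1966, Chapter II).

Counting degrees of freedom by areas in the $(\xi,t)$ plane follows Daubechies (1990). The use of sign patterns for lower bounds in nonlinear approximation is due to Warren (1968). Our use of (F2) follows Ghosal and van der Vaart (2001).

### A.2 Upper bounds

**Lemma 1.** *For each $r\in(0,1)$ there are $\varphi_*>0$ and a function $W\ge1$ with $P(W)<\infty$ a.s. such that*

$$|c_\lambda(\theta)|\le CW(\theta)\big(e^{-rE(\lambda)}+e^{-\xi^2/8-\varphi_*|t|}\big),\qquad f_\theta(u)\le CW(\theta)e^{-c|u|}.$$

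*Proof.* Let $p_i=r\zeta_i/\sigma$ and $q_2=r\gamma_2/\sigma$. Choose $\varphi\in(r\varphi_0,\varphi_0)$ and $q_1\in(-\log\cos\varphi,\gamma_1/\sigma)$, and set

$$W(\theta)=(1+a^{-p_1})(1+b^{-p_2})e^{q_1a+q_2b}.$$

Then $\iint\min(1,sW)\,\rho(ds)\,dP_0\le CP_0(W^\sigma)<\infty$, so $P(W)<\infty$ a.s.

By (3), $f_\theta(u)=y(1+v)\,b^ae^{ax-bv}/\Gamma(a)$ extends holomorphically to $|\mathrm{Im}\,u|<\pi/2$. We bound it twice, using $z^\alpha e^{-z}\le\Gamma(\alpha+1)$ for $z,\alpha>0$. If $|\mathrm{Im}\,x|\le\varphi$, then with $z=b|v|\cos\varphi$,

$$\frac{|b^ae^{ax-bv}|}{\Gamma(a)}\le(\cos\varphi)^{-a}z^{-p_2}\frac{\Gamma(a+p_2+1)}{\Gamma(a)}\le CW(\theta)|v|^{-p_2}.$$

If $\mathrm{Re}\,x$ is below a suitable negative constant, then $|v|\le q_2/2$, and $b^a\le(2/q_2)^a\Gamma(a+1)e^{q_2b/2}$ gives

$$\frac{|b^ae^{ax-bv}|}{\Gamma(a)}\le a\,e^{a\,\mathrm{Re}\,x/2}e^{q_2b}\le CW(\theta)|\mathrm{Re}\,x|^{-1-p_1}.$$

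As $\mathrm{Re}\,u\to+\infty$ we have $x-u\to0$ and $y(1+v)\to1$. As $\mathrm{Re}\,u\to-\infty$ with $|\mathrm{Im}\,u|\le r\pi/2$, we have $x+y\to0$ and $\mathrm{Re}\,y\ge c|y|$. Hence there are $R>0$ and $\varphi_*\in(0,r\varphi_0)$ such that

$$\frac{|f_\theta(u)|}{CW(\theta)}\le\begin{cases}e^{-p_1|\mathrm{Re}\,u|},&\mathrm{Re}\,u\le-R,\ |\mathrm{Im}\,u|\le r\pi/2,\\ 1,&|\mathrm{Re}\,u|\le R,\ |\mathrm{Im}\,u|\le\varphi_*,\\ e^{-p_2\mathrm{Re}\,u},&\mathrm{Re}\,u\ge R,\ |\mathrm{Im}\,u|\le r\varphi_0 .\end{cases}$$

This proves the second inequality.

For the first, we may assume $t\ge0$. In $c_\lambda(\theta)=\int f_\theta\psi_\lambda$, move the path of integration to the heights $r\pi/2$, $\varphi_*$ and $r\varphi_0$ over these three ranges, with vertical segments at $\pm R$. On the new path $|\psi_\lambda(u)|\le Ce^{-(\mathrm{Re}\,u-\xi)^2/2-t\,\mathrm{Im}\,u}$. If $\xi\ge0$, the right half-line contributes at most $CWe^{-rE(\lambda)}$. The rest of the path has $\mathrm{Re}\,u\le R$ and $\mathrm{Im}\,u\ge\varphi_*$, and contributes at most $CWe^{-\xi^2/8-\varphi_*t}$. If $\xi<0$, exchange the roles of the half-lines. □

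**Proof of Theorem 1(a) and of the upper bound in Theorem 2.** Fix $r<1$ and $h^2<2\pi$. Let $I_L$ be the set of $\lambda\in h\mathbb Z^2$ with $rE(\lambda)\le L/r$ or $\xi^2/8+\varphi_*|t|\le L/r$. The second condition holds at $O(L^{3/2})$ lattice points, so

$$\#I_L=(1+o(1))\frac{2\pi}{h^2r^4}\Lambda L^2 .$$

If $s>L/r$, then $e^{-s}\le e^{-L/\sqrt r}e^{-(1-\sqrt r)s}$. Thus Lemma 1 gives, for any probability $Q$ with $Q(W)<\infty$,

$$\Big(\sum_{\lambda\in h\mathbb Z^2\setminus I_L}|c_\lambda(g_Q)|^2\Big)^{1/2}\le CQ(W)e^{-L/\sqrt r}.$$

It also gives $f_Q\in L^2$, and $\int_{|u|>BL}f_Q\le CQ(W)e^{-2L}$ for a suitable constant $B$.

By (F1), $f_Q=\sum_\lambda c_\lambda(g_Q)\tilde\psi_\lambda$, where $(\tilde\psi_\lambda)$ is the dual frame of $(\bar\psi_\lambda)$. For $g\in L^1$, let $\Pi_Lg$ be the function which, transported to the variable $u$, equals

$$\mathbf 1_{\{|u|\le BL\}}\,\mathrm{Re}\sum_{\lambda\in I_L}c_\lambda(g)\tilde\psi_\lambda(u).$$

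Since $I_L$ is symmetric in $t$, the linear operator $\Pi_L$ depends on $g$ through $\#I_L$ real functionals. Frame synthesis is bounded from $\ell^2$ to $L^2$, so the Cauchy–Schwarz inequality yields

$$\|g_Q-\Pi_Lg_Q\|_1\le CQ(W)\big(\sqrt L\,e^{-L/\sqrt r}+e^{-2L}\big)=Q(W)\,o(e^{-L}). \tag{4}$$

Take $Q=P$, let $\mathcal F_L$ be the range of $\Pi_L$ for large $L$, and choose $r$ near $1$ and $h^2$ near $2\pi$. This proves Theorem 1(a).

Next apply (F2) on the set $\{\tau_j\}$. It gives a probability $Q$ with at most $\#I_L+2$ atoms such that $\Pi_Lg_Q=\Pi_Lg_P$ and $Q(W)=P(W)$. By (4), $\|g_P-g_Q\|_1\le e^{-L}$ for large $L$. The upper bound in Theorem 2 follows from the monotonicity of $N$, on letting $r\uparrow1$ and $h^2\uparrow2\pi$ along a sequence. □

### A.3 Lower bounds

Now fix $h^2>2\pi$ and a small $\delta>0$. With $\zeta=\max(\zeta_1,\zeta_2)/\sigma$, let

$$A_L=\{\lambda\in h\mathbb Z^2:\ t\ne0,\ |\xi|\ge2\delta L,\ E(\lambda)\le(1-4\delta-\zeta\delta)L\},\qquad D=\#A_L .$$

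The ratio $D/L^2$ has a positive limit, which tends to $\Lambda$ as $\delta\downarrow0$ and $h^2\downarrow2\pi$. On $A_L$ we have $|\xi|,|t|\le C_0L$ for some constant $C_0$.

Let $\Phi(g)\in\mathbb R^D$ list the real and imaginary parts of $c_\lambda(g)$ for $\lambda\in A_L$ with $t>0$, and write $\Phi(\theta)=\Phi(k(\cdot;\theta))$. Since $\int|\psi_\lambda'|\le CL$, integration by parts gives

$$|\Phi(g)|\le CL^2\|g\|_* . \tag{5}$$

Define the bounded function

$$w(\theta)=\big(a^{\zeta_1}b^{\zeta_2}e^{-\gamma_1a-\gamma_2b}\big)^{1/\sigma}.$$

Under $P_0$, the density of $(\log a,\log b)$ is proportional to $w^\sigma$.

Lemma 2 shows that the vectors $w(\theta)\Phi(\theta)$ reach well beyond $e^{-L}$ in every direction. Lemma 3 replaces the kernels by polynomials. Lemma 4 shows that the random jumps keep $\Phi(g_\mu)$ away from polynomial images of lower dimension.

**Lemma 2.** *For large $L$ and every unit vector $\mathbf e\in\mathbb R^D$, there is $\theta\in\Theta_L=[e^{-CL},CL]\times[e^{-CL},1]$ such that*

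$$w(\theta)\,|\langle\mathbf e,\Phi(\theta)\rangle|\ge e^{-(1-3\delta)L}.$$

*Proof.* For each $\lambda\in A_L$ we construct a complex measure $Q_\lambda$ on $\Theta_L$ with

$$\int w^{-1}\,d|Q_\lambda|\le L^Ce^{E(\lambda)+\zeta\delta L},\qquad \int_{|u|\ge\delta L}|f_{Q_\lambda}-\psi_\lambda|\,du\le e^{-cL}. \tag{6}$$

As $w$ is bounded, the first inequality implies $|Q_\lambda|(\Theta)\le e^L$.

*Deconvolution.* Let $\chi_a(x)=e^{ax-e^x}/\Gamma(a)$, so that $\int e^{zx}\chi_a(x)dx=\Gamma(a+z)/\Gamma(a)$. Define

$$n_{\lambda,a}(\beta)=\frac1{i\sqrt{2\pi}}\int_{\mathrm{Re}\,z=0}e^{-z\beta+\xi(z+it)+(z+it)^2/2}\,\frac{\Gamma(a)}{\Gamma(a+z)}\,dz .$$

The integrand is entire and has Gaussian decay in vertical strips. Fourier inversion gives $n_{\lambda,a}*\chi_a=\psi_\lambda$. Put $p=3/\delta$. Moving the line to $\mathrm{Re}\,z=\pm p$ gives

$$|n_{\lambda,a}(\beta)|\le Ce^{-p|\beta-\xi|}\max_\pm\int_{\mathbb R}e^{-(\nu+t)^2/2}\frac{\Gamma(a)}{|\Gamma(a\pm p+i\nu)|}\,d\nu. \tag{7}$$

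For fixed $a$, Stirling's formula therefore yields

$$|n_{\lambda,a}(\beta)|\le L^Ce^{-p|\beta-\xi|+\pi|t|/2}\qquad(|t|\le C_0L). \tag{8}$$

*The case $\xi>0$.* Choose $a=|t|\cot\varphi_0+p+1$. Uniformly in $\alpha\ge1$, Stirling's formula gives

$$\frac{\Gamma(\alpha)}{|\Gamma(\alpha+i\nu)|}\le C(1+|\nu|)^{1/2}e^{I(\alpha,\nu)},\qquad I(\alpha,\nu)=\int_0^{|\nu|}\arctan(s/\alpha)\,ds .$$

The function $I$ decreases in $\alpha$ and is $\pi/2$-Lipschitz in $\nu$. Moreover

$$I(|t|\cot\varphi_0,t)=\varphi_0|t|+|t|\cot\varphi_0\,\log\cos\varphi_0=\varphi_0|t|-\gamma_1a/\sigma+O(1),$$

and $\Gamma(a)/\Gamma(a\pm p)\le L^C$. So (7) gives

$$|n_{\lambda,a}(\beta)|\le L^C\exp\{-p|\beta-\xi|+\varphi_0|t|-\gamma_1a/\sigma\}.$$

Let $Q_\lambda$ be the image of $n_{\lambda,a}(\beta)\mathbf 1_{\{|\beta-\xi|\le\delta L\}}d\beta$ under $\beta\mapsto(a,e^{-\beta})$. On its support $w^{-1}\le C\exp\{(\gamma_1a+\zeta_2\xi+\zeta_2\delta L)/\sigma\}$, which proves the first part of (6).

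The discarded part of $n_{\lambda,a}$ has $L^1$ norm at most $L^Ce^{L-p\delta L}\le e^{-L}$. In the variable $x$, the kernel with parameter $(a,e^{-\beta})$ is $\chi_a(x-\beta)$. Hence $f_{Q_\lambda}$ is within $e^{-L}$ in $L^1$ of $\psi_\lambda(x(u))x'(u)$. For $u\ge\delta L$, both $x(u)-u$ and $x'(u)-1$ are $O(e^{-\delta L})$, and $\int|\psi_\lambda'|\le CL$. For $u<\delta L$, both $\psi_\lambda(u)$ and $\psi_\lambda(x(u))x'(u)$ have $L^1$ norm at most $e^{-cL^2}$. This proves the second part of (6).

*The case $\xi<0$.* For $v<1$ put $s=\log\log(1/v)$. If $\theta=(e^{-\beta},1)$, then

$$\Gamma(1+e^{-\beta})\,k(v;\theta)\,dv=e^{-v}\chi_1(s-\beta)\,|ds| .$$

Let $Q_\lambda$ be the image of $\Gamma(1+e^{-\beta})n_{-\lambda,1}(\beta)\mathbf 1_{\{|\beta+\xi|\le\delta L\}}d\beta$ under $\beta\mapsto(e^{-\beta},1)$. On its support $w^{-1}\le Ce^{\zeta_1(|\xi|+\delta L)/\sigma}$, so (8) gives the first part of (6).

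The discarded part of $n_{-\lambda,1}$ again has norm at most $e^{-L}$, and $\psi_{-\lambda}(s)=\psi_\lambda(-s)$. On $u\le-\delta L$, therefore, $f_{Q_\lambda}$ is within $e^{-L}$ in $L^1$ of $e^{-v}\psi_\lambda(-s(u))|s'(u)|$. There $v$, $s(u)+u$ and $s'(u)+1$ are all $O(e^{-\delta L})$. On $u\ge\delta L$, each kernel in use has mass at most $\exp(-e^{\delta L}/2)$, and $\psi_\lambda$ has $L^1$ norm at most $e^{-cL^2}$. So (6) holds in this case too.

*Conclusion.* We can write $\langle\mathbf e,\Phi(\theta)\rangle=\int Hf_\theta$, where $H=\sum_{\lambda\in A_L}z_\lambda\psi_\lambda$ is real and $\sum|z_\lambda|^2=1/2$. By (F1), $\int H^2\ge c$. Also $\sum|z_\lambda|\le CL$, so $|H|\le CL$ everywhere and $|H|\le CLe^{-\delta^2L^2/2}$ on $|u|\le\delta L$. For $Q=\sum z_\lambda Q_\lambda$, (6) gives

$$\int\langle\mathbf e,\Phi(\theta)\rangle\,Q(d\theta)=\int Hf_Q=\int H^2+o(1),\qquad \int w^{-1}d|Q|\le L^Ce^{(1-4\delta)L},$$

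uniformly in $\mathbf e$. The lemma follows. □

**Lemma 3.** *(i) As a function of $(\log a,\log b)$, $\Phi$ extends holomorphically to the set where both imaginary parts have modulus less than $\pi/4$, and is bounded there by $e^{CL}$.*

*(ii) There are at most $CL^2$ polynomial maps $\Psi:\mathbb R^2\to\mathbb R^D$, of degree at most $CL$, such that for every $\theta\in\Theta$ the vector $\Phi(\theta)$ is within $e^{-L}$ of a real multiple of a value of one of them.*

*Proof.* (i) If $\mathrm{Re}\,v>0$, then $\log(1+1/v)=\int_0^1(v+s)^{-1}ds$ has positive real part, so $|\mathrm{Im}\,u(v)|<\pi/2$. Thus $H_\lambda(v)=\psi_\lambda(u(v))$ is holomorphic and bounded by $e^{CL}$ on the right half-plane. With $\alpha=\log a$ and $\eta=\log(a/b)$,

$$c_\lambda(\theta)=\int_0^\infty H_\lambda(se^\eta)\,k(s;a,a)\,ds. \tag{9}$$

For complex $a$ with $|\arg a|\le\pi/4$ we have $\int|k(s;a,a)|ds=|G(a)|/G(\mathrm{Re}\,a)$, where $G(a)=a^ae^{-a}/\Gamma(a)$. This ratio is bounded, because $G(a)\sim a$ at zero and $G(a)\sim\sqrt{a/2\pi}$ at infinity. So (9) provides the extension.

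(ii) Let $R=C_1L$ with $C_1$ large, and call an error *negligible* if it is $O(e^{-2L})$ in each coordinate. In particular $H_\lambda(v)$ is negligible when $|u(v)|\ge R-1$. We dispose of four unbounded ranges in turn.

1. Suppose $\alpha<-R$. In the variable $x$ the kernel is at most $a$, and $\int|H_\lambda(e^x)|dx\le Ce^{C_0L}$ by (3). So $\Phi(\theta)$ is negligible.

2. Suppose $\alpha>R$. By (3), $|H_\lambda(sv)-H_\lambda(v)|\le CL|s-1|$, and $k(\cdot;a,a)$ has mean $1$ and variance $1/a$. So replacing $\alpha$ by $R$ in (9) causes a negligible error. From now on $|\alpha|\le R$.

3. Suppose $\eta>3R$. Put $b'=ae^{-3R}$, so that $b<b'\le e^{-2R}$. For $v\le e^R$ we have $k(v;a,b)=(b/b')^ak(v;a,b')(1+O(e^{-R}))$, and for $v>e^R$ we have $u(v)>R$. So $\Phi(a,b)-(b/b')^a\Phi(a,b')$ is negligible.

4. Suppose $\eta<-R$. Since $k(\cdot;a,a)$ has mean $1$, restricting (9) to $s\le e^{R/2}$ causes a negligible error. If $\eta<-e^R$, the restricted integral involves only $u\le-R+1$ and is negligible.

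In the remaining part of case 4, write $\eta=-e^\beta$ with $\beta\in[\log R,R]$. On the half-plane $\mathrm{Re}\,x<-1$, the function $y=-x+\log(1+e^x)$ is holomorphic with positive real part. So $H_\lambda(e^x)$ extends there with the bound $e^{CL}$. If $\beta$ is complex and within $1/4$ of $[\log R,R]$, then $\mathrm{Re}\,(-e^\beta+\log s)\le-R/4$ for $s\le e^{R/2}$. The restricted integral is therefore holomorphic in $(\alpha,\beta)$ for such $\beta$ and $|\mathrm{Im}\,\alpha|<\pi/4$, with the same kind of bound.

We are left with the rectangle $[-R,R]\times[-R,3R]$ in $(\alpha,\eta)$ and the rectangle $[-R,R]\times[\log R,R]$ in $(\alpha,\beta)$. On the polydisc of radius $1/4$ about any of their points, the relevant function is holomorphic and bounded by $e^{CL}$. Cover the rectangles by $O(L^2)$ squares of side $1/4$. By Cauchy's estimates, on each square a Taylor polynomial of degree $CL$ has negligible error. □

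**Lemma 4.** *Let $\mathcal V_L\subset\mathbb R^D$ be a non-random union of $e^{o(L^3)}$ images of polynomial maps, each in at most $(1-\delta)D$ variables and of degree at most $m=e^{o(L)}$. Then, almost surely, $\mathrm{dist}(\Phi(g_\mu),\mathcal V_L)>L^4e^{-L}$ for all large $L$.*

*Proof.* Put $S(\theta)=e^{-\delta L}w(\theta)\le1$. On $[S,2S]$ the density of $\kappa\rho$ is at least $cS^{-1-\sigma}$. Splitting the intensity (1) accordingly, we have in distribution

$$\mu=\mu'+\sum_jS(\theta_j)(1+U_j)\,\delta_{\theta_j}.$$

Here the $U_j$ are i.i.d. uniform on $[0,1]$, the $\theta_j$ form a Poisson process with intensity $cS^{-\sigma}P_0$ on $\{|\log a|,|\log b|\le C_2L\}$, and $\mu'$, $(U_j)$, $(\theta_j)$ are independent. We take $C_2$ so that this square contains a unit neighbourhood of $\Theta_L$ in logarithmic coordinates.

In these coordinates the $\theta_j$ have constant intensity $ce^{\sigma\delta L}$. Divide the square into cells of side $L^{-4}$. Outside an event of probability at most $CL^{10}\exp(-cL^{-8}e^{\sigma\delta L})$, every cell contains some $\theta_j$. Assume that this is so.

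Given a unit vector $\mathbf e$, let $B$ be the square of side $1/L$ centred at the point provided by Lemma 2. At that point $|\langle\mathbf e,\Phi\rangle|\ge e^{-L}$. By Lemma 3(i), on $B$ the function $\langle\mathbf e,\Phi\rangle$ is within $e^{-2L}$ of a polynomial $q$ of degree at most $CL$. Markov's inequality for polynomials gives $|\nabla q|\le CL^3\max_B|q|$ on $B$. Hence $|q|\ge\frac12\max_B|q|$ on a whole cell inside $B$. Since $a\le CL$ and $b\le C$ on $B$, the function $w$ varies there by a bounded factor. Writing $\mathbf v_j=S(\theta_j)\Phi(\theta_j)$, we conclude that

$$\max_j|\langle\mathbf e,\mathbf v_j\rangle|\ge ce^{-(1-2\delta)L}\qquad\text{for every unit vector }\mathbf e .$$

Choose $D$ of the $\mathbf v_j$ forming a matrix $\mathbf A$ with the largest absolute determinant. By Cramer's rule, every $\mathbf v_j$ is a combination of the columns of $\mathbf A$ with coefficients in $[-1,1]$. It follows that

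$$\|\mathbf A^{-1}\|\le CDe^{(1-2\delta)L}.$$

The choice depends only on the locations $\theta_j$. Conditionally on everything except the $D$ selected uniform variables, we therefore have $\Phi(g_\mu)=\mathbf x+\mathbf AU$, with $\mathbf x$ fixed and $U$ uniform on $[0,1]^D$.

Let $\Psi$ be one of the polynomial maps. After adding dummy variables, it has $d=\lfloor(1-\delta)D\rfloor$ of them. Put $n=\lceil e^{\delta L}\rceil$ and $\Psi'=\mathbf A^{-1}(\Psi-\mathbf x)$. If $\Phi(g_\mu)$ is within $L^4e^{-L}$ of the image of $\Psi$, then the distance from $U$ to the image of $\Psi'$ is at most $CL^6e^{-2\delta L}<1/n$.

Divide $[-1,2)^D$ into half-open cubes of side $1/n$. The cube containing a value of $\Psi'$ is determined by the signs of the $D(3n+1)$ polynomials $\Psi_i'-j/n$, $-n\le j\le2n$. By (F3), the image of $\Psi'$ meets at most $(Cmn)^d$ cubes. The $1/n$-neighbourhood of each has volume at most $(3/n)^D$. So the conditional probability is at most

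$$3^D(Cm)^d\,n^{-(D-d)}\le\exp\{-\delta^2DL+o(L^3)\}.$$

Since $D\ge cL^2$, a union bound over the maps and the Borel–Cantelli lemma complete the proof. □

**Proof of Theorem 1(b).** Choose $\delta$ and $h$ so that $\Lambda'L^2+1\le(1-\delta)D$ for large $L$. The set $\mathcal V_L=\{s\Phi(g):s\in\mathbb R,\ g\in\mathcal F_L\}$ satisfies the assumptions of Lemma 4. Almost surely $T\le L$ for large $L$. If $g\in\mathcal F_L$ and $\|g_P-g\|_*\le e^{-L}$, then (5) gives $|\Phi(g_\mu)-T\Phi(g)|\le CL^3e^{-L}$. By Lemma 4, this can happen for only finitely many $L$. □

**Proof of the lower bound in Theorem 2.** Let $M=\lfloor(1-\delta)D/3\rfloor$. Let $\mathcal V_L$ be the union of the images of the maps

$$(s_i,\mathbf y_i)_{i\le M}\in\mathbb R^{3M}\ \longmapsto\ \sum_{i=1}^Ms_i\Psi_i(\mathbf y_i),$$

where each $\Psi_i$ is one of the maps of Lemma 3(ii). There are at most $(CL^2)^M=e^{O(L^2\log L)}$ of these maps, each of degree at most $CL$, so Lemma 4 applies.

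Suppose that $T\le L$, that $Q$ is a probability with at most $M$ atoms, and that $\|g_P-g_Q\|_*\le e^{-L}$. By Lemma 3(ii), $T\Phi(g_Q)$ is within $Le^{-L}$ of $\mathcal V_L$. By (5), $\Phi(g_\mu)$ is then within $CL^3e^{-L}$ of $\mathcal V_L$. Lemma 4 shows that, almost surely, $N_*(e^{-L})>M$ for all large $L$. Use the monotonicity of $N_*$, and let $\delta\downarrow0$ and $h^2\downarrow2\pi$ along a sequence. □

### A.4 The remaining proofs

**Proof of Theorem 3.** *Lower bound.* We repeat Section A.3 with $a$ fixed. Take $w(b)=(b^{\zeta_2}e^{-\gamma_2b})^{1/\sigma}$, keep only the points with $\xi>0$ in $A_L$, and replace $\varphi_0$ by $\pi/2$ in $E$. The limit of $D/L^2$ can now be made arbitrarily close to $\sigma/(\pi^2\zeta_2)$.

In Lemma 2 only the case $\xi>0$ occurs. We use the given shape $a$, and (6) follows from (8). In Lemmas 3 and 4 the coordinate $\log a$ is constant, so squares become intervals and the maps $\Psi$ of Lemma 3(ii) have one variable. A mixture with $M$ components is then described by $2M$ variables. The last proof gives $N_*(e^{-L})>\lfloor(1-\delta)D/2\rfloor$ for large $L$, as required.

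*Upper bound.* We use the classical method of interpolating a completely monotone function by an exponential sum and estimating a Blaschke product; see, for instance, Braess and Hackbusch (2005).

Fix $r\in(0,1)$ and put $p=r\zeta_2/\sigma$, $q=r\gamma_2/\sigma$ and $\varphi=r\pi/2$. As in Lemma 1, $Z=\int(b^{-p}+b^a)e^{qb}P(db)$ is finite a.s. Let $P'$ be the restriction of $P$ to $[e^{-L/p},b_1]$, with $b_1$ so large that $\|g_P-g_{P'}\|_1\le2Ze^{-L}$. Define

$$F_Q(z)=\frac1{\Gamma(a)}\int b^ae^{(q-z)b}Q(db),\qquad\text{so that}\quad g_Q(v)=v^{a-1}F_Q(v+q).$$

Then $F_{P'}(0)\le CZ$ and $F_{P'}(z)\le CZz^{-a-p}$ for $z>0$.

Let $j_1=\lceil L/p\rceil$ and let $j_0$ be a large fixed integer. For each integer $j\in[-j_0,j_1]$ take

$$n_j=1+\lfloor(L-pj)^+/(\pi\varphi)\rfloor$$

points in $[j,j+1)$, starting at $j$ with spacing $1/n_j$. Call all these points $x_i$. By (F4), there is a positive measure $Q$ on $[e^{-L/p},b_1]$, with at most

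$$\frac{L^2}{4\pi\varphi p}+O(L)=\frac{\sigma L^2}{2\pi^2\zeta_2r^2}+O(L)$$

atoms, such that $F_Q=F_{P'}$ at $0$ and at every $e^{x_i}$.

The function $F_Q$ is decreasing and agrees with $F_{P'}$ at $0,1,e,\dots,e^{j_1}$. For $z\ge e^{j_1}$ it is at most $F_Q(e^{j_1})\exp(1-ze^{-j_1})$. Hence $F_Q(z)\le CZz^{-a-p}$ for all $z>0$. Since $|F_Q(z)|\le F_Q(\mathrm{Re}\,z)$, and likewise for $P'$, the function

$$\Delta(x)=e^{(a+p)x}(F_{P'}-F_Q)(e^x)$$

is holomorphic and bounded by $CZ$ on the strip $|\mathrm{Im}\,x|<\varphi$. It vanishes at the $x_i$. Dividing by the Blaschke factors of the strip gives, for real $x$,

$$|\Delta(x)|\le CZ\exp\Big\{-\sum_i\ell(x-x_i)\Big\},\qquad \ell(s)=-\log\tanh\frac{\pi|s|}{4\varphi},\qquad\int_{\mathbb R}\ell=\pi\varphi .$$

Choose a compactly supported function $0\le\ell_0\le\ell$ of bounded variation with $\int\ell_0\ge r\pi\varphi$. Let $\log q\le x\le L/p$. If $j_0$ is large enough, each interval $[j,j+1)$ that meets the support of $\ell_0(x-\cdot)$ contains at least $(L-px)/(\pi\varphi)-C$ of the points. Comparing sums with integrals on these boundedly many intervals gives

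$$\sum_i\ell(x-x_i)\ge r(L-px)-C .$$

For $x>L/p$ this inequality is trivial. Therefore $|F_{P'}-F_Q|(z)\le CZe^{-rL}z^{-a-(1-r)p}$ for $z\ge q$, and integration gives $\|g_P-g_Q\|_1\le CZe^{-rL}$. Normalizing $Q$ at most doubles this error. Let $r\uparrow1$ along a sequence. □

**Proof of Proposition 1.** The Ferguson and Klass representation gives $J_j\sim\{\kappa/(\sigma\Gamma(1-\sigma)j)\}^{1/\sigma}$ a.s. This yields the known asymptotics (see Lee *et al.*, 2023)

$$T_M^+:=T-T_M\sim\frac\sigma{1-\sigma}\Big(\frac\kappa{\sigma\Gamma(1-\sigma)}\Big)^{1/\sigma}M^{1-1/\sigma}.$$

Let $X_j=k(\cdot;\tau_j)-g_{P_0}$. The strong law of large numbers in $L^1$ gives $\|X_1+\dots+X_n\|_1=o(n)$ a.s. By summation by parts, $\|\sum_{j>M}J_jX_j\|_1=o(MJ_{M+1}+T_M^+)=o(T_M^+)$. The limit follows from

$$T(g_P-g_{P_M})=T_M^+(g_{P_0}-g_{P_M})+\sum_{j>M}J_jX_j .$$

It is positive because $g_P\ne g_{P_0}$ a.s., by Theorem 1(b) applied to the span of $g_{P_0}$. □

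**Proof of Corollary 1.** Since $0<k(v;\theta)\le a/v$, Jensen's inequality gives

$$0<\mathbb E\prod_{i=1}^ng_P(v_i)\le\frac{P_0(a^n)}{v_1\cdots v_n}<\infty .$$

The posterior therefore has a density with respect to the prior, proportional to $\prod_ig_P(v_i)$. Every prior null set is a posterior null set. □
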